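# HALPERN TYPE ITERATIONS FOR RANDOM PROXIMAL MAPPINGS WITHOUT A COMMON FIXED POINT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Halpern type iterations driven by independent, identically distributed proximal mappings of nonnegative convex functions on a separable Hilbert space, such as projections onto random closed convex sets. The mean Moreau envelope is assumed finite. No common fixed point, minimizer, invariant measure or bounded orbit is assumed. We prove that there is a single stationary process, determined by the law of the mappings, which the residuals approach in Cesàro mean square whenever the anchoring parameters tend to zero. For the parameters $n^{-\theta}$, $0<\theta\le1$, the Cesàro averaging can be dropped. The iterates are $o(\sqrt n)$ in mean square, and this order is sharp. Examples without anchoring show that independence cannot be weakened to stationarity and ergodicity, and that nonnegativity cannot be omitted. We give applications to inconsistent convex feasibility and to stochastic gradient methods.

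*Key words and phrases:* Halpern iteration, strongly nonexpansive sequence, random projections, inconsistent feasibility, gap vector, stationary process.

## 1. INTRODUCTION

Throughout, $H$ is a separable real Hilbert space. The proximal mapping and the Moreau envelope of a proper, lower semicontinuous, convex function $f$ on $H$ are

$$Jx=\operatorname*{argmin}_{y\in H}\Big(f(y)+\tfrac12\|x-y\|^2\Big),\qquad h(x)=f(Jx)+\tfrac12\|x-Jx\|^2 .$$

The mapping $J$ is firmly nonexpansive:

$$\|Jx-Jy\|^2+\|(Jx-x)-(Jy-y)\|^2\le\|x-y\|^2 .$$

For the indicator function of a closed convex set $C$, we have $J=P_C$ and $h=\frac12\operatorname{dist}(\cdot,C)^2$.

Consider the Halpern type iteration

$$x_{n+1}=\alpha_nu+(1-\alpha_n)T_nx_n+e_n,\qquad n\ge1, \tag{1.1}$$

with anchor $u$, parameters $\alpha_n\in[0,1]$ and errors $e_n$. For one nonexpansive mapping with a fixed point, strong convergence was proved by Halpern [14] for $\alpha_n=n^{-\theta}$, $0<\theta<1$, and by Wittmann [19] for $\theta=1$. Saejung [18] showed that $\alpha_n\to0$ and $\sum\alpha_n=\infty$ suffice for strongly nonexpansive mappings. Khatibzadeh and Ranjbar [17] extended this, under a demiclosedness condition, to strongly quasi-nonexpansive sequences $(T_n)$. They applied their theorem to weighted infinite families of resolvents and projections. Their argument uses a common fixed point to force the residual $T_nx_n-x_n$ to vanish.

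A weighted family can also be used by drawing one member at random in each step. If the members are proximal mappings, the result is still a strongly nonexpansive sequence. But if they have no common fixed point, the residual need not vanish and the iterates may tend to infinity. This leads to the following question.

**Q)** What replaces $T_nx_n-x_n\to0$ when the family has no common fixed point?

For a single firmly nonexpansive mapping, $T^{n+1}x-T^nx$ converges to a vector independent of $x$, whether or not $T$ has a fixed point (Bruck and Reich [8]). The steps of alternating projections between two sets also converge without any attainment hypothesis (Bauschke and Borwein [5]). Cyclic projections onto finitely many sets were studied by Bauschke, Borwein and Lewis [6]. Bauschke [4] proved that the composition is asymptotically regular. Alwadani, Bauschke, Revalski and Wang [1] settled the geometry conjecture of [6] by constructing gap vectors that exist even when there is no cycle; see also [2].

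For random orders, the stationarity results known to us need a hypothesis that keeps the orbit from escaping. Hermer, Luke and Sturm [15] prove convergence in law for averaged mappings of a Euclidean space, provided that an invariant measure exists. Other results assume strong convexity [10] or a negative Lyapunov exponent [12]. Least squares problems without a minimizer have been treated through their linear structure [9].

We answer (Q) for i.i.d. proximal mappings of nonnegative functions with finite mean envelope. There is a stationary process $(v_n)$, depending only on the law of $T_n$, such that

$$\frac1n\sum_{k\le n}\mathbb E\|T_kx_k-x_k-v_k\|^2\to0$$

whenever $\alpha_n\to0$ and the errors are summable or $o(\alpha_n)$. The choice $\alpha_n\equiv0$ is allowed. For the parameters of Halpern and Wittmann, we prove that $\mathbb E\|T_nx_n-x_n-v_n\|^2\to0$. Thus $(v_n)$ is the random counterpart of the gap vectors. For finitely many nonempty closed convex sets, the hypotheses hold automatically.

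The proof compares weak limits of the residuals through a dual inequality, in the spirit of [1, 2]. Randomness leaves an extra term, which measures the diffusion of the orbit, and most of the work is to show that this term vanishes. A diffusive orbit would be almost a sum of independent contributions, so a slight bias in the choice of mappings would push it much farther than $\sqrt K$ in $K$ steps. This is excluded by a bound that holds for every order of the mappings.

Section 2 collects three lemmas. Section 3 contains the main theorem and the examples that delimit it. Section 4 treats (1.1), and Section 5 gives applications.

## 2. SOME LEMMAS

**Lemma 2.1.** *Let $f\ge0$ be proper, lower semicontinuous and convex. Let $x,z\in H$ and $d=Jx-x$. Then*

$$f(z)+\langle d,z\rangle\ge f(Jx)+\langle d,Jx\rangle, \tag{2.1}$$

$$\|Jx-z\|^2+2f(Jx)+\|d-(Jz-z)\|^2\le\|x-z\|^2+2h(z). \tag{2.2}$$

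*Equality holds in (2.2) if $J$ is the projection onto a closed affine subspace. For any $K$ such functions $f_1,\dots,f_K\ge 0$,*

$$\|J_1\cdots J_Kx-x\|^2\le2\sum_{j=1}^Kh_j(x). \tag{2.3}$$

*Proof.* Inequality (2.1) says that $-d\in\partial f(Jx)$. Put $r=Jz-z$. Then

$$\|Jx-z\|^2-\|x-z\|^2=2\langle d,Jx-Jz\rangle+\|r\|^2-\|d-r\|^2 .$$

By (2.1), $\langle d,Jx-Jz\rangle\le f(Jz)-f(Jx)$, and both sides vanish in the affine case. This proves (2.2). Applying (2.2) repeatedly, with $z$ equal to the starting point, gives (2.3). ∎

For a sequence $q=(q_n)_{n\ge1}$ of polynomial growth and $\frac12\le s<1$, put $M_s(q)=(1-s)\sum_ns^{n-1}q_n$. Then

$$M_s\big((q_{n+1}-q_n)_n\big)=\frac{1-s}{s}\,\big(M_s(q)-q_1\big). \tag{2.4}$$

An *Abel limit* is a functional $Lq_n=\lim_{\mathcal U}M_{s_j}(q)$, where $s_j\uparrow1$ and $\mathcal U$ is a free ultrafilter on $\mathbb N$. It is defined on the real sequences with bounded Abel means. It is linear and positive, it preserves constants, and it is shift invariant by (2.4). It always acts on the index $n$.

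A sequence $(Z_n)$ in a Hilbert space is *moderate* if $\sum_{k\le n}\|Z_k\|^2=O(n)$, and *negligible* if this sum is $o(n)$. We write $Z_n\approx Z_n'$ if the difference is negligible.

**Lemma 2.2.** *Let $(Z_n)$ be moderate.*

(i) *There is a unique vector $Z=LZ_n$ with $\langle Z,Y\rangle=L\langle Z_n,Y\rangle$ for all $Y$. This operation commutes with bounded linear maps, and*
$$L\|Z_n\|^2=\|Z\|^2+L\|Z_n-Z\|^2 .$$

(ii) *Shifts and negligible perturbations change neither $LZ_n$ nor $L\|Z_n\|^2$.*

(iii) *$(Z_n)$ is negligible if and only if $L\|Z_n\|^2=0$ for every Abel limit $L$.*

*Proof.* Let $q\ge0$. Summation by parts shows that its Abel means are bounded, or tend to zero, if its Cesàro means do so. Conversely,

$$\frac1n\sum_{k\le n}q_k\le e\,M_{1-1/n}(q). \tag{2.5}$$

This gives (iii). The other assertions follow from the Riesz theorem, the Cauchy–Schwarz inequality and expansion of the square. ∎

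The last lemma is the Efron–Stein inequality [11], with one more term of Hoeffding's decomposition [16] retained.

**Lemma 2.3.** *Let $Q_1,\dots,Q_l$ be commuting orthogonal projections with product $Q$. For $B\subset\{1,\dots,l\}$ put*

$$P_B=\prod_{b\in B}(1-Q_b)\prod_{b\notin B}Q_b,\qquad N=\sum_{|B|\ge2}P_B .$$

*Then $\|(1-Q)Z\|^2+\|NZ\|^2\le\sum_b\|(1-Q_b)Z\|^2$ for every $Z$.*

*Proof.* The $P_B$ are mutually orthogonal projections with sum $1$, and $P_\emptyset=Q$. The right side equals $\sum_B|B|\,\|P_BZ\|^2$. ∎

## 3. CONVERGENCE RESULTS FOR A RANDOM SEQUENCE OF PROXIMAL MAPPINGS

Let $(\Xi,\mu)$ be a probability space with a countably generated $\sigma$-field. Consider functions $f_\xi$, $\xi\in\Xi$, with proximal mappings $J_\xi$ and envelopes $h_\xi$, such that

$$\begin{cases}
\text{(i) } f_\xi:H\to[0,\infty]\text{ is proper, lower semicontinuous and convex},\\
\text{(ii) } f_\xi(x)\text{ and }J_\xi x\text{ are jointly measurable in }(\xi,x),\\
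\text{(iii) } \Phi(x):=\int h_\xi(x)\,d\mu(\xi)\text{ is finite at }x=0 .
\end{cases} \tag{3.1}$$

Since $h_\xi(x)\le2h_\xi(0)+\|x\|^2$, the function $\Phi$ is finite everywhere. Let $(\xi_n)_{n\in\mathbb Z}$ be independent with law $\mu$, and put $T_n=J_{\xi_n}$.

A sequence $(x_n)_{n\ge1}$ of square integrable random vectors is *admissible* if $x_n$ is a measurable function of $(\xi_j)_{j<n}$ and there are $u\in H$ and numbers $\rho_n\ge0$ with

$$\begin{cases}
\text{(i) } \sum_{k\le n}\mathbb E\|x_{k+1}-T_kx_k\|^2=o(n),\\
\text{(ii) } \mathbb E\|x_{n+1}-u\|^2\le\mathbb E\|T_nx_n-u\|^2+\rho_n,\qquad\sum_{k\le n}\rho_k=o(n).
\end{cases} \tag{3.2}$$

An orbit $x_{n+1}=T_nx_n$ with $x_1\in H$ is admissible for every $u$.

**Theorem 3.1.** *Assume (3.1). There are a square integrable stationary process $v_n=V(\xi_n,\xi_{n-1},\dots)$ with mean zero and a number $\Lambda$, with $\inf\Phi\le\Lambda\le4\inf\Phi$, such that every admissible sequence satisfies*

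$$\frac1n\sum_{k\le n}\mathbb E\|T_kx_k-x_k-v_k\|^2\to0,\qquad
\frac1n\sum_{k\le n}\mathbb E\,\Phi(x_k)\to\Lambda,\qquad
\frac{\mathbb E\|x_n\|^2}{n}\to0. \tag{3.3}$$

*Proof.* We work in $\mathcal H=L^2(\Xi^{\mathbb N_0},\mu^{\mathbb N_0};H)$, with coordinates $\omega=(\omega_0,\omega_1,\dots)$. Norms and inner products of elements of $\mathcal H$ are those of $\mathcal H$. We use the following notation.

- $U$ is the isometry $(UZ)(\omega)=Z(\omega_1,\omega_2,\dots)$.
- $E_K$ is the conditional expectation given $\omega_0,\dots,\omega_{K-1}$. Thus $E_KU=UE_{K-1}$.
- $Q_I$ is integration over the coordinates with index in $I$.
- $F(Z)=\mathbb Ef_{\omega_0}(Z)$.

**Step 1: a weak limit and its dual inequality.** Fix an admissible sequence and an Abel limit $L$. Write $x_n=X_n(\xi_{n-1},\xi_{n-2},\dots)$ with $X_n\in\mathcal H$, and put

$$Y_n=J_{\omega_0}(UX_n),\qquad D_n=Y_n-UX_n .$$

Evaluated at $(\xi_n,\xi_{n-1},\dots)$, these are $T_nx_n$ and $T_nx_n-x_n$. By (3.2)(i), $X_{n+1}\approx Y_n$.

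Let $b_n=\|X_n-u\|^2$, $q_n=\|Y_n-u\|^2-b_n$ and $r_u=J_{\omega_0}u-u$. By (2.2) and (3.2)(ii),

$$q_n+2F(Y_n)+\|D_n-r_u\|^2\le2\Phi(u),\qquad q_n\ge b_{n+1}-b_n-\rho_n. \tag{3.4}$$

Summing, we find that $b_n=O(n)$, that $(D_n)$ is moderate, and that $\sum_{k\le n}F(Y_k)=O(n)$. By (2.4) and (3.4), the Abel means of $(q_n)$ are bounded. We may therefore define

$$V=LD_n,\qquad W_n=D_n-V,\qquad w=L\|W_n\|^2,\qquad\varphi=LF(Y_n),\qquad\kappa=Lq_n .$$

The same two formulas give

$$\kappa\ge\lim_{\mathcal U}\,(1-s_j)M_{s_j}(b)\ge0. \tag{3.5}$$

By independence, $\mathbb E\Phi(x_n)=F(Y_n)+\frac12\|D_n\|^2$. Hence

$$\Lambda:=L\,\mathbb E\Phi(x_n)=\varphi+\tfrac12(\|V\|^2+w).$$

Moreover, $\mathbb ED_n\approx\mathbb EX_{n+1}-\mathbb EX_n$ and $\|\mathbb EX_n\|=O(\sqrt n)$. So (2.4) gives $\mathbb EV=0$.

Let $Z\in\mathcal H$ with $F(Z)<\infty$. By (2.1),

$$F(Z)+\langle D_n,Z-u\rangle\ge F(Y_n)+\langle D_n,Y_n-u\rangle=F(Y_n)+\tfrac12\big(\|D_n\|^2+q_n\big).$$

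Applying $L$ and using $\mathbb EV=0$, we obtain

$$F(Z)+\langle V,Z\rangle\ge\varphi+\tfrac12\big(\|V\|^2+w+\kappa\big). \tag{3.6}$$

**Step 2: comparison of two weak limits.** The displacement produced by $K$ exact steps from $x_n$ is represented by

$$S_{K,n}=J_{\omega_0}\cdots J_{\omega_{K-1}}(U^KX_n)-U^KX_n .$$

Use $Y_n=D_n+UX_n$, $X_{n+1}\approx Y_n$ and nonexpansiveness. Induction on $K$ gives, for each fixed $K$,

$$S_{K,n}\approx Y_{n+K-1}-U^KX_n\approx\sum_{j<K}U^jD_{n+K-1-j}. \tag{3.7}$$

Therefore $LS_{K,n}=S_K:=\sum_{j<K}U^jV$. Put $A_K=E_KS_K$. Then $A_0=0$, $\mathbb EA_K=0$ and $A_K=E_KV+UA_{K-1}$. By (2.3) and Lemma 2.2,

$$\|A_K\|^2\le\|S_K\|^2\le L\|S_{K,n}\|^2\le2\Lambda K. \tag{3.8}$$

Take a second admissible sequence and a second Abel limit, and mark the corresponding objects with primes. For $k\ge1$, insert $Z=E_kY'_{n+k-1}$ in (3.6). Jensen's inequality gives $F(Z)\le F(Y'_{n+k-1})$. By independence, $E_kU^kX_n'$ is constant, and so it is orthogonal to $V$. Applying $L'$ and (3.7), we get

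$$\varphi'+\langle V,A_k'\rangle\ge\varphi+\tfrac12\big(\|V\|^2+w+\kappa\big). \tag{3.9}$$

Since $U$ is an isometry, the recursion for $A_k$ gives

$$\langle A_k,A_k'\rangle-\langle A_{k-1},A_{k-1}'\rangle=\langle V,A_k'\rangle+\langle V',A_k\rangle-\langle E_kV,E_kV'\rangle. \tag{3.10}$$

Add (3.9) to the same inequality with the two sets of objects exchanged, and sum over $k\le K$. Since $E_kV\to V$ and $E_kV'\to V'$, we obtain

$$\liminf_{K\to\infty}\frac{\langle A_K,A_K'\rangle}{K}\ge\frac12\Big(\|V-V'\|^2+w+\kappa+w'+\kappa'\Big). \tag{3.11}$$

In Steps 3–5 we show that $\|A_K\|^2/K\to0$ along $K=k!$.

**Step 3: $A_K$ is almost a sum of independent terms.** Put

$$\sigma(m)=L\|(1-Q_{[0,m)})S_{m,n}\|^2,\qquad\eta(m)=\frac{\sigma(m)}m-\inf_{k\ge1}\frac{\sigma(k)}k .$$

Let $I=[a,a+m)\subset[0,K)$. The number $\|(1-Q_I)Z\|^2$ is half the mean square change of $Z$ when the coordinates in $I$ are resampled independently. The mappings $J_{\omega_0},\dots,J_{\omega_{a-1}}$ are nonexpansive and are not affected by this resampling. Hence

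$$\|(1-Q_I)S_{K,n}\|\le\|(1-Q_{[0,m)})S_{K-a,n}\| .$$

In the expansion (3.7) of $S_{K-a,n}$, the operator $1-Q_{[0,m)}$ annihilates the terms with $j\ge m$. The remaining terms form the expansion of $S_{m,n+K-a-m}$. By Lemma 2.2(ii),

$$L\|(1-Q_I)S_{K,n}\|^2\le\sigma(m). \tag{3.12}$$

Let $K=lm$, and split $[0,K)$ into $l$ blocks of length $m$. Let $N_m$ be the projection $N$ of Lemma 2.3 for the integrations over these blocks. That lemma and (3.12) give

$$\sigma(K)+L\|N_mS_{K,n}\|^2\le l\,\sigma(m).$$

Since $N_m$ commutes with $E_K$, it follows that

$$\eta(K)\le\eta(m),\qquad\|N_mA_K\|^2\le K\eta(m)\qquad\text{whenever }m\text{ divides }K. \tag{3.13}$$

In particular, $\eta(k!)\to0$.

**Step 4: biasing the choice of the mappings.** Fix $m$ and a measurable $\psi:\Xi^m\to[-1,1]$ with mean zero. For $b\ge0$ put

$$\psi_b=\psi(\omega_{bm},\dots,\omega_{bm+m-1}),\qquad c_b=\mathbb E[\psi_bS_K]=\mathbb E[\psi_bA_K]\in H,\qquad K\ge(b+1)m .$$

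The vector $c_b$ does not depend on $K$, because $U^jV$ is independent of $\psi_b$ for $j\ge(b+1)m$. By (3.12), $\|c_b\|^2\le\sigma(m)$. We claim that

$$\frac1l\sum_{b<l}\|c_b\|^2\to0\qquad(l\to\infty). \tag{3.14}$$

Fix $\tau>0$ and a multiple $m'$ of $m$. Let $K=lm$ be a multiple of $m'$ with $l\ge\tau^2$. The function

$$p=\prod_{b<l}\big(1+\tau l^{-1/2}\psi_b\big)$$

is a probability density on $\Xi^K$. Its one-coordinate marginal densities are at most $2$, and $\mathbb Ep^2\le e^{\tau^2}$. Since (2.3) holds for every choice of the mappings,

$$\|\mathbb E[pS_{K,n}]\|^2\le2\sum_{j<K}\mathbb E\big[p\,h_{\omega_j}(U^KX_n)\big]\le4K\,\mathbb E\Phi(x_n).$$

Applying $L$ gives

$$\|\mathbb E[pA_K]\|\le2\sqrt{\Lambda K}. \tag{3.15}$$

This bound does not depend on $\tau$.

Now expand $p$ into the orthogonal terms $(\tau l^{-1/2})^{|B|}\prod_{b\in B}\psi_b$, and write

$$p=1+\tau l^{-1/2}\sum_{b<l}\psi_b+p_1+p_2 .$$

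Here $p_1$ collects the terms with $|B|\ge2$ whose coordinates lie in a single block of length $m'$, and $p_2$ collects those that meet at least two such blocks. We have $\mathbb Ep_1^2\le2^{m'/m}\tau^4/l$. So (3.8) gives $\mathbb E[p_1A_K]=o(\sqrt K)$ as $l\to\infty$. Also $p_2=N_{m'}p_2$, so (3.13) gives

$$\|\mathbb E[p_2A_K]\|\le e^{\tau^2/2}\sqrt{K\eta(m')} .$$

Combining these bounds with (3.15) and $\mathbb EA_K=0$, we get

$$\limsup_{l\to\infty}\Big\|\frac1l\sum_{b<l}c_b\Big\|\le\frac{\sqrt m}{\tau}\Big(2\sqrt\Lambda+e^{\tau^2/2}\sqrt{\eta(m')}\Big).$$

The divisibility restriction on $l$ can be dropped here, because $(c_b)$ is bounded. Let $m'\to\infty$ through factorials, and then let $\tau\to\infty$. We conclude that $\sum_{b<l}c_b=o(l)$.

It remains to rule out cancellation in this sum. From $S_{K+tm}=S_{tm}+U^{tm}S_K$ we get $c_{b+t}-c_b=\mathbb E[\psi_{b+t}S_{tm}]$. Bessel's inequality and (3.8) give

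$$\sum_{b\ge0}\|c_{b+t}-c_b\|^2\le2\Lambda tm .$$

Fix $\varepsilon>0$, and put $t=\lceil\varepsilon l\rceil$ and $\bar c_b=t^{-1}\sum_{i<t}c_{b+i}$. Then $\max_{b<l}\|\bar c_b\|\to0$ as $l\to\infty$, while $\sum_b\|c_b-\bar c_b\|^2\le2\Lambda tm$ by convexity. So the upper limit in (3.14) is at most $2\Lambda m\varepsilon$. This proves (3.14).

**Step 5: the diffusive term vanishes.** Choose a refining sequence of finite partitions of $\Xi$ that generates its $\sigma$-field, and fix one of these partitions. Let $\Pi_j$ average the coordinate $\omega_j$ over its cell, and put $\Pi=\Pi_0\cdots\Pi_{K-1}$.

For $K=lm$, decompose $\Pi A_K$ as in Lemma 2.3, using the blocks of length $m$. The component with $B=\emptyset$ is zero. By (3.13), the components with $|B|\ge2$ have total squared norm at most $K\eta(m)$. A component with $|B|=1$ is a mean zero function of one block, constant on products of cells. The real functions of this kind form a finite dimensional space of bounded functions. Apply (3.14) to scalar multiples of an orthonormal basis of that space. It shows that these components have total squared norm $o(l)$. Since $\eta(m)$ can be made arbitrarily small,

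$$\|\Pi A_K\|^2/K\to0\qquad\text{along }K=k!. \tag{3.16}$$

Next, repeat the proof of (3.12), resampling only $\omega_j$ and only within its cell. This gives

$$L\|(1-\Pi_j)S_{K,n}\|^2\le L\|(1-\Pi_0)D_n\|^2,\qquad j<K .$$

By Lemma 2.3, $L\|(1-\Pi)S_{K,n}\|^2\le K\,L\|(1-\Pi_0)D_n\|^2$. Split both sides by Lemma 2.2(i), and use (3.7) and $\|(1-\Pi)A_K\|\le\|(1-\Pi)S_K\|$. We obtain

$$\|(1-\Pi)A_K\|^2+L\Big\|(1-\Pi)\sum_{j<K}U^jW_{n+K-1-j}\Big\|^2
\le K\Big(\|(1-\Pi_0)V\|^2+w-L\|\Pi_0W_n\|^2\Big). \tag{3.17}$$

We use this inequality twice.

First, (3.11) with identical primed and unprimed objects gives $\liminf\|A_K\|^2/K\ge w$. Together with (3.16) and (3.17), this yields

$$L\|\Pi_0W_n\|^2\le\|(1-\Pi_0)V\|^2 .$$

As the partition is refined, the left side does not decrease, while the right side tends to zero by martingale convergence. Hence $L\|\Pi_0W_n\|^2=0$ for every partition in the sequence.

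Second, we may now replace $W_n$ by $\widetilde W_n=(1-\Pi_0)W_n$ on the left of (3.17). The vector $U^j\widetilde W_{n+K-1-j}$ is annihilated by $\Pi_j$ and is fixed by $\Pi_i$ for $i<j$. So these $K$ vectors are mutually orthogonal and are annihilated by $\Pi$. The second term of (3.17) therefore equals $Kw$, and

$$\|(1-\Pi)A_K\|^2\le K\|(1-\Pi_0)V\|^2 .$$

Combining this with (3.16) and refining the partition, we get

$$\|A_K\|^2/K\to0\qquad\text{along }K=k!. \tag{3.18}$$

**Step 6: conclusion.** By (3.8) and (3.18), the left side of (3.11) is at most zero. Hence $w=\kappa=0$, and $V$ depends neither on the admissible sequence nor on $L$. Lemma 2.2(iii) gives the first assertion of (3.3).

We now have $A_k'=A_k$. By (3.10) and (3.18), $K^{-1}\sum_{k\le K}\langle V,A_k\rangle\to\frac12\|V\|^2$ along the factorials. So (3.9) gives $\varphi'\ge\varphi$, and by symmetry $\varphi'=\varphi$. Thus $\Lambda$ is also independent of all choices, and the Abel means of the nonnegative sequence $\mathbb E\Phi(x_n)$ converge to it. By the Hardy–Littlewood Tauberian theorem [13], so do its Cesàro means.

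Since $\kappa=0$ for every $L$, (3.5) gives $(1-s)M_s(b)\to0$. By (2.5), $\sum_{k\le n}b_k=o(n^2)$. By (3.4),

$$b_n\le b_k+2\Phi(u)(n-k)+\sum_{j\le n}\rho_j\qquad(k\le n).$$

Averaging over $(1-\varepsilon)n\le k\le n$ gives $\limsup b_n/n\le2\Phi(u)\varepsilon$. This proves the last assertion of (3.3).

Clearly $\Lambda\ge\inf\Phi$. For the upper bound, take an orbit $x_{n+1}=T_nx_n$ and any $u\in H$. Applying $L$ to (3.4) gives $2\varphi+\|V-r_u\|^2\le2\Phi(u)$. Since $\|r_u\|^2\le2\Phi(u)$,

$$\Lambda=\varphi+\tfrac12\|V\|^2\le\varphi+\|V-r_u\|^2+\|r_u\|^2\le4\Phi(u).\qquad∎$$

The first example shows that the orbits can escape even when $\Phi$ has a minimizer, and that the growth estimate in (3.3) is sharp.

**Example 3.1.** Let $H=\ell^2$, and let $p_j>0$ with $\sum p_j=1$. Project onto each of the hyperplanes $\{x^{(j)}=1\}$ and $\{x^{(j)}=-1\}$ with probability $p_j/2$. Then $0$ minimizes $\Phi$. For the orbit of $x_1=0$, the number $\|x_{n+1}\|^2$ counts the distinct indices $j$ drawn so far. So every orbit tends to infinity almost surely, and there is no invariant probability measure. The vector $v_n$ changes the coordinate drawn at time $n$ from its previously drawn sign to its new sign. Moreover,

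$$\mathbb E\|x_{n+1}\|^2=\sum_j\big(1-(1-p_j)^n\big)\ge\frac n2\sum_{p_j\le1/n}p_j .$$

Given $\varepsilon_n\to0$, choose $n_1<n_2<\cdots$ with $\varepsilon_n\le2^{-k-1}$ for $n\ge n_k$. Form $(p_j)$ by splitting each mass $2^{-k}$, $k\ge1$, into parts of size at most $1/n_{k+1}$. Then $\mathbb E\|x_{n+1}\|^2\ge n\varepsilon_n$ for all $n\ge n_1$.

The next example shows that nonnegativity cannot be omitted. In particular, Theorem 3.1 does not extend to all firmly nonexpansive mappings.

**Example 3.2.** On $\mathbb R^2$, let $f_1(s,t)=s^2/2$. Let $f_2(s,t)=-\sqrt{st}$ for $s,t\ge0$, and $f_2=\infty$ elsewhere. Choose each with probability $\frac12$, and consider the orbit $x_k=(s_k,t_k)$ of $(1,1)$. The mapping $J_1$ halves $s$. The mapping $J_2$ adds a vector $(a,b)$ with

$$a,b>0,\qquad ab=\tfrac14,\qquad t+b=4a^2(s+a).$$

Suppose that $\sum_{k\le n}\mathbb E\|x_{k+1}-x_k\|^2=O(n)$. We have $\mathbb Es_k^2\le8\,\mathbb E\|x_{k+1}-x_k\|^2$. By Fatou's lemma, almost every path satisfies $\sum_{k\le n}(s_k^2+\|x_{k+1}-x_k\|^2)=O(n)$ along a subsequence.

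For such $n$, about $n/4$ of the first $n/2$ steps use $J_2$. These steps have $\sum a=O(n)$, and hence $\sum b\ge cn$ for some $c>0$. So $t_k\ge cn$ for $k>n/2$. But some step in $(n/2,n]$ uses $J_2$ with $a$ and $s_k$ bounded independently of $n$. At that step $t_{k+1}=4a^2(s_k+a)$ is bounded, a contradiction.

Independence is also essential, even for hyperplanes at bounded distance from the origin.

**Proposition 3.2.** *There is a stationary ergodic sequence $(C_n)$ of hyperplanes in $\ell^2$, with $\operatorname{dist}(0,C_n)$ uniformly bounded, such that the orbit $x_1=0$, $x_{n+1}=P_{C_n}x_n$ satisfies*

$$\liminf_n\frac1n\sum_{k\le n}\mathbb E\|x_{k+1}-x_k\|^2=0,\qquad\limsup_n\frac1n\sum_{k\le n}\mathbb E\|x_{k+1}-x_k\|^2\ge1 .$$

*Consequently, the first assertion of (3.3) fails for every square integrable stationary process $(v_n)$.*

*Proof.* A *system* is a sequence of hyperplanes $\{\langle\nu_n,x\rangle=\beta_n\}$, where the unit vectors $\nu_n\in\mathbb R^d\subset\ell^2$ and the numbers $\beta_n$ have a common period that is a power of $2$. Write $[\,\cdot\,]$ for the mean of a periodic sequence, and use the corresponding inner product. The *defect* of the system is $\delta=\min_x[(\beta-\langle\nu,x\rangle)^2]$.

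*Claim.* Let $\delta>0$ and $0<t<2$. There are systems in $\mathbb R^{d+1}$, arbitrarily close to the given one uniformly in $n$, whose defect is arbitrarily close to $\delta$ and which have a periodic orbit with mean square step arbitrarily close to $2t\delta$.

Let $r=\beta-\langle\nu,x\rangle$ be the least squares residual, so that $[r\nu]=0$ and $[r\beta]=[r^2]=\delta$. Put $\zeta_n=c\langle\nu_n,\nu_1\rangle$, with $c>0$ chosen so that $[\zeta^2]=t(2-t)\delta$. Then $a=[\zeta\nu]\ne0$. Let $N$ be a large power of $2$. Define $\chi_n=1$ for $1\le n\le N$ and $\chi_{n+N}=-\chi_n$. The sequence $\gamma=tr+\chi\zeta$ satisfies

$$[\gamma\nu]=0,\qquad[\gamma^2]=2t\delta=2[\gamma\beta].$$

So $z_0=-Na/2$ and $z_n=z_{n-1}+\gamma_n\nu_n$ define a periodic sequence. For $g=\beta-\langle\nu,z\rangle$ we have

$$[\gamma g]=[\gamma\beta]-[\langle z_n-z_{n-1},z_n\rangle]=[\gamma\beta]-\tfrac12[\gamma^2]=0 .$$

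Hence there is a periodic sequence $y$ with $y_n-y_{n-1}=\gamma_ng_n$. For $\varepsilon>0$ put

$$\hat z_n=(z_n,\ \varepsilon^{-1}+\varepsilon y_n),\qquad\hat\nu_n=(\nu_n,\ \varepsilon g_n),\qquad\hat\beta_n=\beta_n+\varepsilon^2g_ny_n .$$

Then $\hat z_n-\hat z_{n-1}=\gamma_n\hat\nu_n$ and $\langle\hat\nu_n,\hat z_n\rangle=\hat\beta_n$. So $(\hat z_n)$ is a periodic orbit of the system obtained by normalizing $(\hat\nu,\hat\beta)$. As $\varepsilon\to0$, this system tends uniformly to the given one, and the mean square step tends to $2t\delta$. Its defect tends to the squared distance from $\beta$ to the span of $g$ and the coordinates of $\nu$.

To estimate that distance, let $\Theta_0=-N/2$ and $\Theta_n=\Theta_{n-1}+\chi_n$. Then $g=-\Theta\langle\nu,a\rangle+O(1)$, uniformly in $N$. The main term changes sign under a shift by $N$, so it is orthogonal to $\beta$ and to the coordinates of $\nu$. Its norm has order $N$, since $[\zeta\langle\nu,a\rangle]=\|a\|^2\ne0$. Therefore the squared distance tends to $\delta$ as $N\to\infty$. This proves the claim.

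Start with $d=1$, $\nu_n=1$ and $\beta_n=(-1)^n$, for which $\delta=1$. At stage $k$, apply the claim with $t=1$ if $k$ is odd and with $t=1/k$ if $k$ is even. Keep the defect in $(\frac34,2)$.

By firm nonexpansiveness, the steps of any two orbits of one system differ by a square summable sequence. So there is $n_k\ge k$ such that, for every shift of the $k$th system, the mean square of the first $n_k$ steps from $0$ is greater than $1$ if $k$ is odd, and less than $5/k$ if $k$ is even. These inequalities survive small uniform perturbations. Choose all later perturbations summable and so small that the inequalities hold for the limit sequence.

The limit is a uniform limit of sequences whose periods are powers of $2$. It therefore extends to a continuous function $(\nu,\beta)$ on the group of $2$-adic integers. Take $\omega$ with Haar distribution, and put $C_n=\{x:\langle\nu(\omega+n),x\rangle=\beta(\omega+n)\}$. Translation by $1$ is ergodic. By continuity, the above inequalities hold in nonstrict form for every $\omega$. ∎

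## 4. HALPERN TYPE PROXIMAL POINT METHODS

We now apply Theorem 3.1 to (1.1), with the two error conditions used in [17]. The data $x_1$, $u$, $(\alpha_n)$ and $(e_n)$ are deterministic.

**Theorem 4.1.** *Assume (3.1). Let $\alpha_n\in[0,1]$ with $\alpha_n\to0$. Suppose that $\sum\|e_n\|<\infty$, or that $\|e_n\|\le\varepsilon_n\alpha_n$ with $\varepsilon_n\to0$. Then, for all $x_1,u\in H$, the sequence*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_{\xi_n}x_n+e_n$$

*satisfies (3.3). The process $(v_n)$ and the number $\Lambda$ do not depend on $x_1$, $u$, $(\alpha_n)$ or $(e_n)$.*

*Proof.* Put $a_n^2=\mathbb E\|T_nx_n-u\|^2$ and $b_n=\mathbb E\|x_n-u\|^2$. By the recursion and (2.2),

$$\sqrt{b_{n+1}}\le(1-\alpha_n)a_n+\|e_n\|,\qquad a_{n+1}^2\le b_{n+1}+2\Phi(u).$$

We claim that

$$b_{n+1}\le(1-\alpha_n)a_n^2+\rho_n,\qquad\sum_{k\le n}\rho_k=o(n).$$

If $\|e_n\|\le\varepsilon_n\alpha_n$, convexity of the square gives this with $\rho_n=\alpha_n\varepsilon_n^2$. If the errors are summable, induction gives $a_n\le a_1+\sum_{k<n}\|e_k\|+\sqrt{2\Phi(u)n}$, and we take $\rho_n=2a_n\|e_n\|+\|e_n\|^2$. Thus (3.2)(ii) holds.

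Summing $a_{n+1}^2\le(1-\alpha_n)a_n^2+\rho_n+2\Phi(u)$ gives $\sum_{k\le n}\alpha_ka_k^2=O(n)$. Since $\alpha_k\to0$, we get $\sum_{k\le n}\alpha_k^2a_k^2=o(n)$. As $x_{n+1}-T_nx_n=\alpha_n(u-T_nx_n)+e_n$, condition (3.2)(i) follows, and Theorem 3.1 applies. ∎

With the classical parameters, the anchor makes averaging unnecessary.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1, let $\alpha_n=n^{-\theta}$ with $0<\theta\le1$. Then*

$$\mathbb E\|T_nx_n-x_n-v_n\|^2\to0 .$$

*Proof.* Let $(x_n^0)$ be the sequence without errors. Then

$$\|x_{n+1}-x^0_{n+1}\|\le(1-\alpha_n)\|x_n-x_n^0\|+\|e_n\| .$$

Since $\sum\alpha_n=\infty$, either error condition makes this difference tend to zero, uniformly over the paths (see [3] and [17, Lemma 2.1]). So we may assume that $e_n=0$. After a translation, we may also assume that $u=0$.

In the notation of the proof of Theorem 3.1, $X_{n+1}=(1-\alpha_n)Y_n$. From $\|Y_{n+1}\|^2\le(1-\alpha_n)\|Y_n\|^2+2\Phi(0)$ we get by induction $\|Y_n\|^2\le C/\alpha_n$ for a constant $C$. Put $\delta_n=\|X_{n+1}-X_n\|$. Firm nonexpansiveness gives

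$$\|Y_{n+1}-Y_n\|^2+\|D_{n+1}-D_n\|^2\le\delta_n^2. \tag{4.1}$$

Since $0\le\alpha_n-\alpha_{n+1}\le\alpha_{n+1}/n$,

$$\delta_{n+1}\le(1-\alpha_{n+1})\|Y_{n+1}-Y_n\|+\frac{\sqrt{C\alpha_{n+1}}}{n}. \tag{4.2}$$

Using $\alpha_{n+1}\ge1/(n+1)$, we deduce that

$$\sqrt{n+1}\,\delta_{n+1}\le\big(1-\tfrac12\alpha_{n+1}\big)\sqrt n\,\delta_n+2\sqrt C\,\alpha_{n+1}.$$

Hence $\delta_n^2=O(1/n)$. By (4.1), (4.2) and convexity of the square,

$$\delta_{n+1}^2\le\delta_n^2-\|D_{n+1}-D_n\|^2+C/n^2 .$$

Therefore $\sum_{k\ge n}\|D_{k+1}-D_k\|^2\le C'/n$ for a constant $C'$. By the Cauchy–Schwarz inequality,

$$\|D_k-D_n\|^2\le C'\varepsilon\qquad\text{for }n\le k\le(1+\varepsilon)n .$$

By Theorem 4.1, the minimum of $\|D_k-V\|$ over these $k$ tends to zero. So $\limsup\|D_n-V\|^2\le C'\varepsilon$ for every $\varepsilon>0$. ∎

**Remark 4.1.** The convergence proved here is in mean square. We do not know whether Theorem 4.2 holds for $\alpha_n\equiv0$, or whether the Cesàro convergence of the residuals in Theorem 4.1 holds almost surely.

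## 5. OTHER APPLICATIONS

### 5.1. Inconsistent convex feasibility for an infinite family

Let $(C_i)$ be a finite or countable family of nonempty closed convex subsets of $H$. Let $\lambda_i>0$ satisfy $\sum\lambda_i=1$ and $\sum\lambda_i\operatorname{dist}(0,C_i)^2<\infty$. Every family admits such weights. Corollary 6.1 of [17] concerns the case $\bigcap C_i\ne\emptyset$. We assume nothing about the intersection, and the infimum

$$\Delta=\inf_{x\in H}\sum_i\lambda_i\operatorname{dist}(x,C_i)^2$$

need not be attained.

**Corollary 5.1.** *Let $(\xi_n)$ be independent with $\mathbb P(\xi_n=i)=\lambda_i$. Let $(\alpha_n)$ and $(e_n)$ be as in Theorem 4.1, and let*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)P_{C_{\xi_n}}x_n+e_n .$$

*There are stationary processes $g_n^i=V(i,\xi_{n-1},\xi_{n-2},\dots)$ and a number $\Gamma$, depending only on the sets and the weights, with the following properties.*

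(1) *The sequence $\sum_i\lambda_i\mathbb E\|P_{C_i}x_n-x_n-g_n^i\|^2$ tends to zero in Cesàro mean. It tends to zero if $\alpha_n=n^{-\theta}$, $0<\theta\le1$.*

(2) *$\frac1n\sum_{k\le n}\operatorname{dist}(x_k,C_{\xi_k})^2\to\Gamma$ in $L^1$, and $\Delta\le\Gamma\le4\Delta$.*

(3) *If all the $C_i$ are affine subspaces, then $\Gamma=2\Delta$.*

*Proof.* Apply Theorems 4.1 and 4.2 to the indicator functions of the sets. Integrating over $\xi_n$ gives (1). Put $\Gamma=\|V\|^2$. Here $\varphi=0$, so $\Gamma=2\Lambda$, and $\Delta=2\inf\Phi$. Assertion (2) follows from (3.3), the Cauchy–Schwarz inequality and the ergodic theorem for $\|v_n\|^2$.

For (3), take an orbit $x_{n+1}=T_nx_n$. Equality holds in the first part of (3.4), so applying $L$ gives $\|V-r_u\|^2=\|r_u\|^2$. That is, $\|V\|^2=2\langle V,r_u\rangle$ for every $u\in H$.

The vectors $r_u$ form an affine subspace of $L^2(\mu;H)$. Let $r_*$ be the element of least norm in its closure. Then $\langle r_u,r_*\rangle=\|r_*\|^2=\Delta$ for all $u$. Since $\xi_n$ is independent of $x_n$, we get $\langle D_n,r_*\rangle=\Delta$ for all $n$. Hence $\|V\|^2=2\langle V,r_*\rangle=2\Delta$. ∎

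Thus the observed distances in a single run determine the least squares defect $\Delta$ within a factor of $4$, and exactly in the affine case, even if the run tends to infinity.

### 5.2. Stochastic gradient methods without a minimizer

Let $\ell_\xi:H\to[0,\infty)$ be convex and Fréchet differentiable, with $\beta$-Lipschitz gradient. Suppose that $\xi\mapsto\ell_\xi(x)$ is measurable for each $x$, and that $R(x)=\int\ell_\xi(x)\,d\mu(\xi)$ is finite at $0$. The function $R$ need not have a minimizer.

**Corollary 5.2.** *Let $(\xi_n)$ be independent with law $\mu$. Let $0<\gamma\le1/\beta$, let $\alpha_n\in[0,1]$ with $\alpha_n\to0$, and let*

$$x_{n+1}=\alpha_nu+(1-\alpha_n)\big(x_n-\gamma\nabla\ell_{\xi_n}(x_n)\big).$$

*There are a mean zero stationary process $(G_n)$ and a number $R_\gamma\in[\inf R,\,4\inf R]$, independent of $x_1$, $u$ and $(\alpha_n)$, such that*

$$\frac1n\sum_{k\le n}\mathbb E\|\nabla\ell_{\xi_k}(x_k)-G_k\|^2\to0,\qquad\frac1n\sum_{k\le n}\mathbb ER(x_k)\to R_\gamma .$$

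*If $\alpha_n=n^{-\theta}$, $0<\theta\le1$, then $\mathbb E\|\nabla\ell_{\xi_n}(x_n)-G_n\|^2\to0$.*

*Proof.* A convex function $h$ with nonexpansive gradient is the Moreau envelope of a proper, lower semicontinuous, convex function $f$, and $I-\nabla h$ is the proximal mapping of $f$ [7]. Explicitly,

$$f(y)=\sup_x\big(h(x)-\tfrac12\|x-y\|^2\big)\ge h(y).$$

Apply this to $h_\xi=\gamma\ell_\xi$. The supremum may be taken over a countable dense set, and the gradient is obtained from difference quotients. So (3.1) holds with $\Phi=\gamma R$. Theorems 4.1 and 4.2 give the result, with $G_n=-v_n/\gamma$ and $R_\gamma=\Lambda/\gamma$. ∎

The choice $\ell_\xi=\frac12\operatorname{dist}(\cdot,C_\xi)^2$ gives the Halpern–Mann iteration with relaxed projections $(1-\gamma)I+\gamma P_{C_\xi}$, $0<\gamma\le1$.

## REFERENCES

1. S. Alwadani, H. H. Bauschke, J. P. Revalski and X. Wang, The difference vectors for convex sets and a resolution of the geometry conjecture, *Open J. Math. Optim.*, **2** (2021), article 5.
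2. S. Alwadani, H. H. Bauschke and X. Wang, Attouch–Théra duality, generalized cycles and gap vectors, *SIAM J. Optim.*, **31** (2021), 1926–1946.
3. K. Aoyama, Y. Kimura, W. Takahashi and M. Toyoda, Approximation of common fixed points of a countable family of nonexpansive mappings in a Banach space, *Nonlinear Anal.*, **67** (2007), 2350–2360.
4. H. H. Bauschke, The composition of projections onto closed convex sets in Hilbert space is asymptotically regular, *Proc. Amer. Math. Soc.*, **131** (2003), 141–146.
5. H. H. Bauschke and J. M. Borwein, Dykstra's alternating projection algorithm for two sets, *J. Approx. Theory*, **79** (1994), 418–443.
6. H. H. Bauschke, J. M. Borwein and A. S. Lewis, The method of cyclic projections for closed convex sets in Hilbert space, *Contemp. Math.*, **204** (1997), 1–38.
7. H. H. Bauschke and P. L. Combettes, The Baillon–Haddad theorem revisited, *J. Convex Anal.*, **17** (2010), 781–787.
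8. R. E. Bruck and S. Reich, Nonexpansive projections and resolvents of accretive operators in Banach spaces, *Houston J. Math.*, **3** (1977), 459–470.
9. A. Dieuleveut and F. Bach, Nonparametric stochastic approximation with large step-sizes, *Ann. Statist.*, **44** (2016), 1363–1399.
10. A. Dieuleveut, A. Durmus and F. Bach, Bridging the gap between constant step size stochastic gradient descent and Markov chains, *Ann. Statist.*, **48** (2020), 1348–1382.
11. B. Efron and C. Stein, The jackknife estimate of variance, *Ann. Statist.*, **9** (1981), 586–596.
12. B. Figliaggi, E. Matias and T. Pereira, Stationary random iterations of Lipschitz maps: a generalized displacement condition for the existence of invariant structures, arXiv:2610.33829 (2026).
13. G. H. Hardy, *Divergent Series*, Clarendon Press, Oxford, 1949, Chapter VII.
14. B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.*, **73** (1967), 957–961.
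15. N. Hermer, D. R. Luke and A. Sturm, Nonexpansive Markov operators and random function iterations for stochastic fixed point problems, *J. Convex Anal.*, **30** (2023); arXiv:2205.15897.
16. W. Hoeffding, A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19** (1948), 293–325.
17. H. Khatibzadeh and S. Ranjbar, Halpern type iterations for strongly quasi-nonexpansive sequences and its applications, *Taiwanese J. Math.*, **19** (2015), 1561–1576.
18. S. Saejung, Halpern's iteration in Banach spaces, *Nonlinear Anal.*, **73** (2010), 3431–3439.
19. R. Wittmann, Approximation of fixed points of nonexpansive mappings, *Arch. Math.*, **58** (1992), 486–491.
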